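\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZM}{\mathbb{Z}_M}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
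\newcommand{\vb}{\bm{b}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}

\begin{document}
\title{Sharp Thresholds for Sparse Recovery and Blind Demodulation with a Random Fourier Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $J$ atoms of an $N\times M$ random Fourier dictionary when each atom is multiplied by its own unknown waveform from a known $K$-dimensional subspace of coherence $\mu$. Xie, Wakin and Tang proved that $\ell_{2,1}$ minimization succeeds when $N$ is of order $KJ\log^2M$ times a coherence factor. We show that, as $J\to\infty$ with $N\le M^2$, every fixed signal is recovered with probability tending to one from
\[
(1+\eps)\,\mu^2KJ\max\{\log(KJ),\ \log(M/J)\}
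\]
samples. For subspaces of blockwise constant waveforms, $1+\eps$ cannot be replaced by $1-\eps$, provided that $J$ divides $M$ or $KJ^2\le M$. Under the same proviso, the case $K=1$ gives the sharp constant in the Fourier sampling theorem of Cand\`es, Romberg and Tao. We also locate the noiseless phase transition for every subspace and every list of waveforms, when $K$ and $\mu$ are bounded, $\log M\ll J\le M^{1-\delta}$, and the atoms have random positions and phases. It lies at $\Theta J\log(M/J)$, where $\Theta\in[1,\mu^2K]$ is the value of an explicit convex program. In this regime, waveforms whose total power is flat cost no additional samples to leading order.
\end{abstract}

\section{Introduction}

\subsection{Overview}

Cand\`es, Romberg and Tao \cite{crt} proved that $\ell_1$ minimization recovers any fixed $J$-sparse vector of length $M$ from $CJ\log M$ random Fourier coefficients. Xie, Wakin and Tang \cite{xwt} considered a harder problem, motivated by array calibration and microscopy, in which every atom also carries an unknown modulation from a $K$-dimensional subspace. For an incoherent subspace they proved that $\ell_{2,1}$ minimization needs $O(KJ\log^2M)$ Fourier samples. Their experiments show an abrupt transition from failure to success.

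Neither theorem says where the transition is. For Gaussian matrices such questions are answered by comparison inequalities and integral geometry. Those tools do not apply to Fourier samples, where the answer also depends on the arithmetic structure of the signal.

This paper determines the leading term, including its constant, in two settings. The first is the worst case over signals and over subspaces of given coherence. The second is a given subspace of bounded dimension with given waveforms. The precise ranges are stated in Section \ref{sec:main}.

\subsection{Setup and Notation}

Matrices and vectors are written in bold. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\langle\mX,\mY\rangle=\tr(\mY^H\mX)$. The sum and the maximum of the Euclidean column norms are $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$. Columns are indexed by $\ZM$, and $\mX_T$ keeps the columns in $T$ and sets the others to zero. We write
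\[
\chi(x)=e^{2\pi ix/M},\qquad \FF\mX(\omega)=\sum_{j\in\ZM}\vx_j\,\chi(-\omega j),
\]
and use $\FF$ also for scalar sequences. Logarithms are natural, and
\[
\lambda=\log M,\qquad L=\log(M/J).
\]

All statements concern sequences of problems with
\begin{equation}\label{standing}
J\to\infty,\qquad J\le M,\qquad K\le N\le M^2 .
\end{equation}
The numbers $\eps,\delta\in(0,1)$ are fixed. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. Since the sequences are arbitrary, convergence is uniform over all problems that satisfy the stated hypotheses. Positive constants $c,C$ may change from line to line and may depend on quantities assumed fixed or bounded.

\subsection{Problem Formulation}

Let $\omega_1,\dots,\omega_N$ be independent and uniform in $\ZM$. The $j$-th atom of the dictionary is $\bm a_j=(\chi(-\omega_nj))_{n\le N}$. The subspace has a deterministic orthonormal basis $\mB\in\CC^{N\times K}$ with rows $\vb_n^H$, so that $\sum_n\vb_n\vb_n^H=\mI_K$. The model of \cite{xwt} is
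\[
\vy=\sum_jc_j\diag(\mB\vh_j)\bm a_j+\bm n=\LL(\mX_0)+\bm n,\qquad \|\bm n\|_2\le\eta .
\]
Here $\mX_0\in\CC^{K\times M}$ has columns $c_j\vh_j$, and
\[
\LL(\mX)_n=\vb_n^H\,\FF\mX(\omega_n),\qquad \LL^*(\vu)_t=\sum_nu_n\vb_n\chi(\omega_nt).
\]
In particular $\E\,\LL^*\LL$ is the identity. The estimate $\hat\mX$ is any solution of
\begin{equation}\label{prog}
\operatorname*{minimize}_{\mX\in\CC^{K\times M}}\ \|\mX\|_{2,1}\quad\text{subject to}\quad\|\vy-\LL(\mX)\|_2\le\eta .
\end{equation}
The \emph{noiseless program} is the case $\eta=0$. For $K=1$ and constant $\mB$, it is complex $\ell_1$ minimization from random Fourier coefficients.

The matrix $\mX_0$ does not depend on the frequencies. Its nonzero columns form a set $T$ of size $J$, and $\LL_T$ is the restriction of $\LL$ to matrices supported on $T$. The sign matrix $\mS$ is obtained by normalizing the nonzero columns of $\mX_0$. We define the coherence $\mu$ by
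\[
\beta:=\max_n\|\vb_n\|_2^2=\frac{\mu^2K}{N}.
\]
It is at most the parameter $\mu_{\max}=\sqrt N\max_{n,k}|B_{nk}|$ of \cite{xwt}.

The interaction between the subspace and the waveforms is measured by one number. For $\mZ\in\CC^{N\times M}$ with rows $\vz_n$, put
\begin{equation}\label{theta}
\mR(\mZ)=\sum_n\|\vz_n\|_2^2\,\vb_n\vb_n^H,\qquad
\Theta=\frac NJ\,\min\big\{\|\mR(\mZ)\|:\ \mB^H\mZ=\mS\big\}.
\end{equation}
Each feasible $\mZ$ gives an unbiased estimate $\LL^*(\vu)$ of $\mS$, through $u_n=\FF\vz_n(\omega_n)$. If $\mZ$ is supported on $T$, then $\mR(\mZ)$ is the covariance of each column of this estimate outside $T$.

The program \eqref{theta} has a $K\times K$ dual. For positive definite $\mP$ of trace one, define
\[
\mG=\sum_{n:\,\vb_n\ne0}\frac{\vb_n\vb_n^H}{\vb_n^H\mP\vb_n},\qquad \Phi(\mP)=\tr(\mS^H\mG^{-1}\mS),
\]
and let $\mZ_{\mP}$ have rows $\vz_n=\vb_n^H\mG^{-1}\mS/(\vb_n^H\mP\vb_n)$, with $\vz_n=0$ when $\vb_n=0$.

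\begin{Proposition}\label{prop:theta}
We have
\begin{equation}\label{range}
1\le\Theta\le\frac NJ\max_n\|\mS^H\vb_n\|_2^2\le\mu^2K .
\end{equation}
For every $\eps_1\in(0,1)$ there is $\mP\succeq(\eps_1/K)\mI$ of trace one such that $\mB^H\mZ_\mP=\mS$ and
\begin{gather}
(1-\eps_1)\|\mR(\mZ_\mP)\|\le\Phi(\mP)\le\Theta J/N\le\|\mR(\mZ_\mP)\|,\label{sandwich}\\
\|\vb_n\|_2\|\vz_n\|_2\le\frac{K\beta}{\eps_1}\sqrt J,\qquad
\|\vb_n\|_2\,|\FF\vz_n(\omega)|\le\frac{K\beta}{\eps_1}\|\FF\mS(\omega)\|_2 .\label{regular}
\end{gather}
Consequently $\Theta=(N/J)\sup_\mP\Phi(\mP)$, which depends on the signal only through $\mS\mS^H$.
\end{Proposition}

\begin{proof}
For feasible $\mZ$, the Cauchy--Schwarz inequality gives
\[
J=\langle\mB^H\mZ,\mS\rangle\le\sum_n\|\mS^H\vb_n\|_2\|\vz_n\|_2\le\sqrt{N\tr(\mS^H\mR(\mZ)\mS)}\le\sqrt{NJ\|\mR(\mZ)\|}.
\]
Hence $\Theta\ge1$. The choice $\mZ=\mB\mS$ gives the upper bounds in \eqref{range}.

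The matrix $\mZ_\mP$ solves the weighted least squares problem of minimizing $\tr(\mP\mR(\mZ))=\sum_n(\vb_n^H\mP\vb_n)\|\vz_n\|_2^2$ subject to $\mB^H\mZ=\mS$. The minimum is $\Phi(\mP)$. This proves the last two inequalities of \eqref{sandwich} for every $\mP$.

Differentiating $\mG^{-1}$ shows that $\nabla\Phi(\mP)=\mR(\mZ_\mP)$. Let $\mP$ maximize $\Phi$ over $\{\mP\succeq(\eps_1/K)\mI,\ \tr\mP=1\}$, and let $\vf$ be a top unit eigenvector of $\mR(\mZ_\mP)$. The derivative of $\Phi$ towards $(\eps_1/K)\mI+(1-\eps_1)\vf\vf^H$ is nonpositive, which gives the first inequality of \eqref{sandwich}. Finally, $(\eps_1/K)\|\vb_n\|_2^2\le\vb_n^H\mP\vb_n\le\beta$. Thus $\|\mG^{-1}\|\le\beta$, and \eqref{regular} follows.
\end{proof}

\subsection{Main Contributions}

Put
\begin{equation}\label{nstar}
N_*=\mu^2KJ\max\{\log(KJ),\ \log(M/J)\}.
\end{equation}
First, under \eqref{standing}, we prove that $(1+\eps)N_*$ samples suffice for every subspace and every fixed signal. Neither the support nor the phases need to be random, and $K$ may grow. The constant $1$ is optimal for blockwise constant waveforms when $J$ divides $M$ or $KJ^2\le M$.

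Second, for bounded $K$ and $\mu$ and for $J\le M^{1-\delta}$, we prove that the noiseless transition is at $\Theta J\log(M/J)$. The success half requires a condition on the support or on $N$, and the failure half requires that $\FF\mS$ have no peak of order $J$. Random positions and phases satisfy both conditions when $J\gg\log M$.

Two ideas produce the constants. For a signal with a peaked spectrum, Bernstein's inequality does not give the Gaussian tail exponent for the dual certificate. We show that after self-normalization this exponent holds at all but $O(J\log^2M)$ positions, whatever the signal. We then allow the certificate to be infeasible at $JM^{-c}$ positions, which replaces $\log M$ by $\log(M/J)$. For the converse we must exclude every certificate. We do so by constructing probability measures with nearly prescribed Fourier coefficients at the sampled frequencies, using a Riesz product that is saturated below height $M/N$.

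\subsection{Related Work}

Lifting was applied to blind deconvolution in \cite{arr} and to sparse self-calibration in \cite{ls}. Mixed-norm guarantees for deconvolution and demixing appear in \cite{flinth}. Atom-dependent modulations are treated off the grid in \cite{ytw}, and their support recovery is studied in \cite{xwt2}. The closest result to ours is the Fourier part of \cite{xwt}. It requires $N\ge C\mu_{\max}^2KJ\log^2M$ and bounds the error by $C\sqrt{J\log M}\,\eta$. For $K=1$, the order $J\log M$ for arbitrary signals is proved in \cite{crt,cp}, without a sharp constant. Dirac combs already serve as hard examples in \cite{crt}, and the coupon collector obstruction that we use is well known; see \cite{srht}.

For real Gaussian matrices the sparse limit of the $\ell_1$ threshold is $2J\log(M/J)$ \cite{dt}. The corresponding complex curve has limit $J\log(M/J)$ \cite{maleki}. Agreement between Fourier and Gaussian transitions was observed experimentally in \cite{dt2}. The recent paper \cite{proj} proves the Gaussian transition of basis pursuit for subsampled Fourier matrices when $N/M$ tends to a constant in $(0,1)$. Our theorems address arbitrary signals, sublinear sparsity and unknown modulations. To our knowledge, the constant for arbitrary signals is new even for $K=1$. The role of $\Theta$ resembles that of the sparsity-overlap function in Gaussian multivariate regression \cite{owj}.

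Several ingredients are borrowed. The golfing scheme is due to Gross \cite{gross}. Restricted isometry relative to one fixed support appears in \cite{cp}, and our version rests on \cite{rv,kmr}. We use the method of mixtures for self-normalized sums \cite{dkl}. Interpolation by Riesz products is classical for lacunary frequencies \cite{zygmund}.

Section \ref{sec:main} states the results. Sections \ref{sec:up} and \ref{sec:down} prove recovery and failure, respectively. Section \ref{sec:ex} evaluates $\Theta$ in examples, and Section \ref{sec:end} lists what remains open.

\section{Main Results}\label{sec:main}

Let $\Lambda(T)$ be the least constant such that $\|\vx\|_2\le\Lambda(T)\,\E|\FF\vx(\omega)|$ for all $\vx\in\CC^M$ supported on $T$, with $\omega$ uniform. Sets with bounded $\Lambda(T)$ are the $\Lambda(2)$ sets of harmonic analysis.

\begin{Theorem}[Recovery]\label{thm:up}
Assume \eqref{standing}.
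\begin{itemize}
\item[(a)] Let $\mB$ and $\mX_0$ be arbitrary, and suppose $N\ge(1+\eps)N_*$. Then w.h.p., simultaneously for all $\eta\ge0$ and $\|\bm n\|_2\le\eta$, every solution of \eqref{prog} satisfies
\[
\|\hat\mX-\mX_0\|_F\le\eta\log^3M .
\]
In particular, $\mX_0$ is the unique solution of the noiseless program.
\item[(b)] Let $K$ and $\mu$ be bounded, let $J\le M^{1-\delta}$, and suppose
\[
N\ge(1+\eps)\,\Theta J\log(M/J).
\]
Suppose also that $\Lambda(T)$ is bounded or that $N\ge(1+\eps)\mu^2KJ\log(KJ)$. Then w.h.p.\ $\mX_0$ is the unique solution of the noiseless program.
\end{itemize}
\end{Theorem}

We call $\mB$ a \emph{block subspace} if its columns are the normalized indicators of $K$ disjoint sets of a common size $N_0$. In that case $\mu^2K=N/N_0$. A unitary change of basis does not affect \eqref{prog}, and mixing these columns by the $K\times K$ unitary Fourier matrix makes $\mu_{\max}=\mu$.

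\begin{Theorem}[Failure]\label{thm:down}
Assume \eqref{standing}.
\begin{itemize}
\item[(a)] Let $\mB$ be a block subspace, and suppose that $J$ divides $M$ or $KJ^2\le M$. If $N\le(1-\eps)N_*$, there is a deterministic $\mX_0$ with $J$ nonzero columns that w.h.p.\ is not a solution of the noiseless program.
\item[(b)] Let $K$ and $\mu$ be bounded, let $M/J\to\infty$, and let $\mX_0$ satisfy
\begin{equation}\label{flat}
\max_\omega\|\FF\mS(\omega)\|_2=o(J).
\end{equation}
If $N\le(1-\eps)\,\Theta J\log(M/J)$, then w.h.p.\ $\mX_0$ is not a solution of the noiseless program.
\end{itemize}
\end{Theorem}

The left side of \eqref{flat} is always at most $J$. Some condition of this kind is needed. For $K=1$, the indicator of a subgroup of order $J$ is a solution as soon as one sampled frequency is a multiple of $J$, which happens w.h.p.\ whenever $N/J\to\infty$.

\begin{Corollary}[Sparse Fourier sampling]\label{cor:crt}
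Assume \eqref{standing} and put $N_*=J\max\{\log J,\log(M/J)\}$. Every fixed $J$-sparse vector in $\CC^M$ is w.h.p.\ recovered by $\ell_1$ minimization from $N\ge(1+\eps)N_*$ random Fourier coefficients. If $J$ divides $M$ or $J^2\le M$, some $J$-sparse vector is w.h.p.\ not recovered from $N\le(1-\eps)N_*$ coefficients. If $N_*=o(M)$, both statements also hold for sampling without replacement.
\end{Corollary}

For example, if $M$ and $J=M^{\theta+o(1)}$ are powers of two with $0<\theta<1$, the worst-case threshold is $\max\{\theta,1-\theta\}\,J\log M$. Up to $J=\sqrt M$, the hardest signal needs no more Fourier samples than the complex Gaussian curve predicts.

\begin{Corollary}[Phase transition]\label{cor:pt}
Assume \eqref{standing}, with $K$ and $\mu$ bounded, $J/\log M\to\infty$ and $J\le M^{1-\delta}$. Fix any $J$ nonzero vectors in $\CC^K$. Form $\mX_0$ by placing them at uniformly random distinct positions and multiplying them by independent uniform phases or signs. Then $\Theta$ is deterministic. The probability of exact noiseless recovery tends to one if $N\ge(1+\eps)\Theta J\log(M/J)$, and to zero if $N\le(1-\eps)\Theta J\log(M/J)$.
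\end{Corollary}

\section{Proof of Theorem \ref{thm:up}}\label{sec:up}

Besides symmetrization, contraction and Dudley's inequality \cite{lt}, we use four published estimates.
\begin{itemize}
\item \emph{Vector Bernstein} \cite{pinelis}. If independent centered vectors in a Hilbert space have norms at most $a$ and total second moment at most $v$, then their sum has norm at least $x$ with probability at most $2\exp(-x^2/(2v+2ax/3))$.
\item \emph{Matrix Chernoff} \cite{tropp}. Let $\mW$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $a$, with $\E\mW=m\mI$. For $0<x<1$, its least eigenvalue is at most $xm$ with probability at most $d\exp(-(1-x+x\log x)m/a)$. Also $\E\|\mW\|\le C(m+a\log d)$.
\item \emph{Dual Sudakov} \cite{lt}. If a matrix has $N$ rows, each of norm at most $r$, then the image of the Euclidean unit ball is covered by $\exp(Cr^2x^{-2}\log(2N))$ balls of radius $x$ in $\ell_\infty$.
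\item \emph{Chaos bound} \cite{kmr}. For a bounded set $\mathcal A$ of matrices and a Rademacher vector $\bm\sigma$,
\[
\E\sup_{\mathbf A\in\mathcal A}\|\mathbf A\bm\sigma\|_2\le C\sup_{\mathbf A\in\mathcal A}\|\mathbf A\|_F+C\int_0^\infty\!\sqrt{\log\mathcal N(\mathcal A,\|\cdot\|,x)}\,dx ,
\]
where $\mathcal N$ is the covering number.
\end{itemize}

Multiplication by an integer $k\ne0$ is at most $|k|$-to-one on $\ZM$. Parseval's identity therefore gives, for $F:\ZM\to\CC$ and uniform $\omega$,
\begin{equation}\label{parseval}
\sum_t\big|\E F(\omega)\chi(k\omega t)\big|^2\le|k|\,\E|F(\omega)|^2,\qquad
\E\Big|\sum_tF(t)\chi(k\omega t)\Big|^2\le|k|\sum_t|F(t)|^2 .
\end{equation}

\subsection{Sufficient Conditions for Recovery}

Both parts of the theorem follow from one statement.

\begin{Proposition}\label{prop:suff}
Assume \eqref{standing} and fix $D\ge1$. Let $\mZ$ be deterministic and supported on $T$, with $\mB^H\mZ=\mS$, and put $s_n=\|\vb_n\|_2\|\vz_n\|_2$. Suppose that
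\begin{gather}
\max\Big\{J\beta,\ \sum_ns_n^2,\ \sqrt J\max_ns_n\Big\}\le D/\lambda,\label{A1}\\
\|\mR(\mZ)\|^{-1}\ge L+\eps\lambda,\label{A2}\\
\text{w.h.p.}\quad\|\LL(\mH)\|_2\ge\|\mH\|_F/D\quad\text{for all $\mH$ supported on $T$.}\label{A3}
\end{gather}
Then w.h.p., for all $\eta$ and all admissible noise, every solution of \eqref{prog} satisfies $\|\hat\mX-\mX_0\|_F\le\lambda^3\eta\,\|\mZ\|_F/\sqrt J$.
\end{Proposition}

The next three lemmas are stated under these hypotheses.

\subsection{Bounding the Isometry Constant near the Support}

\begin{Lemma}\label{lem:re}
Let $\kappa=\lambda^{-5/2}\sqrt J$. W.h.p., every $\mH$ with $\|\mH_{T^c}\|_{2,1}\le\kappa\|\mH\|_F$ satisfies $\|\LL(\mH)\|_2\ge\|\mH\|_F/(2D)$.
\end{Lemma}

\begin{proof}
Let $\mathcal H=\{\mH:\mH_T=0,\ \|\mH\|_F\le1,\ \|\mH\|_{2,1}\le\kappa\}$. Fix the frequencies. The set $\LL(\mathcal H)$ lies in the $\ell_\infty$ ball of radius $r=\kappa\sqrt\beta\le C\lambda^{-3}$. We bound its covering numbers by Maurey's sampling method.

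Given $\mH\in\mathcal H$ with columns $\vh_j$, consider the random matrix that has the single nonzero column $\kappa\vh_j/\|\vh_j\|_2$ in position $j$ with probability $\|\vh_j\|_2/\kappa$, and is zero otherwise. Its mean is $\mH$. Let $x\le r$ and $m=\lceil Cr^2\lambda/x^2\rceil$. By Hoeffding's inequality, some average of $m$ copies has image within $x$ of $\LL(\mH)$ in $\ell_\infty$.

There are $M^m$ choices of positions $j_1,\dots,j_m$. For each choice, the images of all such averages lie in the image of the unit ball of $\CC^{Km}$ under
\[
(\vg_1,\dots,\vg_m)\mapsto\Big(\frac{\kappa}{\sqrt m}\sum_{i\le m}\vb_n^H\vg_i\,\chi(-\omega_nj_i)\Big)_{n\le N}.
\]
The rows of this map have norm at most $r$. Dual Sudakov now gives $\log\mathcal N(\LL(\mathcal H),\ell_\infty,x)\le Cr^2\lambda^2/x^2$. For $x<r/N$ we use instead the volume bound $2N\log(Cr/x)$. Hence, for all frequencies,
\begin{equation}\label{dudley}
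\int_0^\infty\sqrt{\log\mathcal N(\LL(\mathcal H),\ell_\infty,x)}\,dx\le Cr\lambda^2\le C/\lambda .
\end{equation}

Put $\Delta=\sup_{\mathcal H}\big|\|\LL(\mH)\|_2^2-\|\mH\|_F^2\big|$. For $\vv,\vv'\in\LL(\mathcal H)$, the vector $(|v_n|^2-|v_n'|^2)_n$ has norm at most $2\sqrt{1+\Delta}\,\|\vv-\vv'\|_\infty$. Symmetrization and Dudley's inequality give $\E\Delta\le(C/\lambda)\sqrt{1+\E\Delta}$, so $\E\Delta\to0$.

Next put $\Xi=\sup_{\mathcal H}\|\LL_T^*\LL(\mH)\|_F$. Since $\mH_T=0$, the matrix $\LL_T^*\LL(\mH)$ is a sum of $N$ independent centered terms. Thus
\[
\E\,\Xi\le2\,\E\sup_{\mathcal H}\|\LL_T^*\diag(\LL(\mH))\bm\sigma\|_F .
\]
The operator $\LL_T^*\diag(\vv)$ has Frobenius norm at most $\sqrt{J\beta}\,\|\vv\|_2$ and spectral norm at most $\|\LL_T\|\|\vv\|_\infty$. Matrix Chernoff and \eqref{A1} give $\E\|\LL_T\|^2\le C$. The chaos bound and \eqref{dudley} therefore yield
\[
\E\,\Xi\le C\sqrt{J\beta}\,\sqrt{1+\E\Delta}+C/\lambda\to0 .
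\]
If $\mH$ is as in the lemma and $\|\mH\|_F=1$, then $\mH_{T^c}\in\mathcal H$. By \eqref{A3},
\[
\|\LL(\mH)\|_2^2\ge D^{-2}\|\mH_T\|_F^2+\|\mH_{T^c}\|_F^2-\Delta-2\Xi\ge D^{-2}-\Delta-2\Xi .\qedhere
\]
\end{proof}

\subsection{Constructing the Dual Certificate}

Fix $p\in(0,1/16]$ so small that, with $q=1-8p$,
\begin{equation}\label{pchoice}
\frac{(1-2p)^2}{q^{-1}+4p}\ge1-\frac\eps4 .
\end{equation}
Assign each sample independently to a main batch $\Gamma_0$ with probability $q$, or to one of $\Gamma_1,\dots,\Gamma_8$ with probability $p$ each. Define
\[
u^{(0)}_n=q^{-1}\mathbf 1_{\{n\in\Gamma_0\}}\,\FF\vz_n(\omega_n),\qquad \mV^{(0)}=\LL^*(\vu^{(0)}),
\]
and let $\vv_t$ be the columns of $\mV^{(0)}$. Then $\E\mV^{(0)}=\mS$. The following lemma is the source of the sharp constant.

\begin{Lemma}\label{lem:tail}
There are constants $c,C_1>0$ such that w.h.p.\ $\|\vv_t\|_2\le C_1$ for all $t\notin T$, and at most $JM^{-c}$ positions $t\notin T$ have $\|\vv_t\|_2>1-2p$.
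\end{Lemma}

\begin{proof}
Discard the indices with $\vb_n=0$, and put $\vd_n=\vb_n/\|\vb_n\|_2$ and $\xi_n=\|\vb_n\|_2u_n^{(0)}$. Then
\[
\vv_t=\sum_n\xi_n\chi(\omega_nt)\,\vd_n,\qquad |\xi_n|\le2\sqrt Js_n\le C/\lambda,\qquad \E|\xi_n|^2=s_n^2/q .
\]
For $t\notin T$ each summand is centered. Vector Bernstein gives
\begin{equation}\label{crude}
\Pr(\|\vv_t\|_2\ge x)\le2\exp(-c\lambda\min\{x,x^2\}).
\end{equation}
A union bound proves the first assertion.

Let $\hat\mR=\sum_n|\xi_n|^2\vd_n\vd_n^H$, whose mean is $\mR(\mZ)/q$. Both $\E\|\hat\mR-\E\hat\mR\|_F^2$ and the variance of $\tr\hat\mR$ are at most $\sum_n\E|\xi_n|^4\le C\lambda^{-3}$. So the following event has high probability:
\[
\mathcal G=\Big\{\max_{t\notin T}\|\vv_t\|_2\le C_1,\quad\tr\hat\mR\le C/\lambda,\quad\|\hat\mR\|\le\|\mR(\mZ)\|/q+p/\lambda\Big\}.
\]

\emph{Step 1: a Gaussian mixture.} Let $\alpha=\lambda/p$, and let $\gamma$ be the circular complex Gaussian law on $\CC^K$ with covariance $\alpha\mI$. Put
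\[
\Psi_t(\vg)=\exp\big(2\re\vg^H\vv_t-\vg^H\hat\mR\vg\big).
\]
Completing the square gives
\[
\int\Psi_t\,d\gamma=\det(\mI+\alpha\hat\mR)^{-1}\exp\big(\vv_t^H(\hat\mR+\alpha^{-1}\mI)^{-1}\vv_t\big).
\]
On $\mathcal G$, the probability measure proportional to $\Psi_t\,d\gamma$ is Gaussian, with mean of norm at most $\alpha C_1$ and covariance at most $\alpha\mI$. It therefore gives mass at least $1/2$ to the deterministic set
\[
\mathcal C=\Big\{\vg:\ \max_n|\vg^H\vd_n|\le\alpha C_1+\sqrt{\alpha\log(2N)}\Big\}.
\]
On $\mathcal G$ we also have $\det(\mI+\alpha\hat\mR)\le e^{\alpha\tr\hat\mR}\le C$. Since $L+\eps\lambda\le2\lambda$, condition \eqref{A2} gives $\|\hat\mR\|+\alpha^{-1}\le(q^{-1}+4p)/(L+\eps\lambda)$. By \eqref{pchoice},
\begin{equation}\label{mixlow}
\int_{\mathcal C}\Psi_t\,d\gamma\ge c\,e^{L+\eps\lambda/2}\qquad\text{on }\ \mathcal G\cap\{\|\vv_t\|_2>1-2p\}.
\end{equation}

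\emph{Step 2: most positions see uniform phases.} Write
\[
f(\zeta)=e^{\zeta+\bar\zeta-\zeta\bar\zeta}=\sum_{a,b\ge0}f_{ab}\,\zeta^a\bar\zeta^b .
\]
The series $\sum|f_{ab}|x^{a+b}$ converges for every $x$. The terms with $a=b$ sum to the circular mean of $f$, which is
\[
e^{-|\zeta|^2}\sum_{a\ge0}\frac{|\zeta|^{2a}}{(a!)^2}\le1 .
\]
Now $\Psi_t(\vg)=\prod_nf(\zeta_n)$, where the variables $\zeta_n=(\vg^H\vd_n)\xi_n\chi(\omega_nt)$ are independent. For $t\notin T$ the terms with $a+b=1$ have mean zero. For $\vg\in\mathcal C$ we have $|\vg^H\vd_n|\le C_2\lambda$. Therefore $\E\Psi_t(\vg)\le\exp\mathcal E(t)$, where
\[
\mathcal E(t)=\sum_n\ \sum_{a\ne b,\ a+b\ge2}|f_{ab}|(C_2\lambda)^{a+b}\,\big|\E\,\xi_n^a\bar\xi_n^{\,b}\chi((a-b)\omega_nt)\big| .
\]
For $m\ge2$, the bounds on $\xi_n$ give $(\E|\xi_n|^{2m})^{1/2}\le C(C/\lambda)^{m-2}\sqrt Js_n^2$. Apply Minkowski's inequality and \eqref{parseval}, after averaging over the batch assignment. This gives
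\[
\Big(\sum_t\mathcal E(t)^2\Big)^{1/2}\le C\lambda^2\sqrt J\sum_ns_n^2\ \sum_{a,b}|f_{ab}|\,C^{a+b}\sqrt{a+b}\ \le\ C\lambda\sqrt J .
\]
Thus the deterministic set $\{t:\mathcal E(t)>1\}$ has at most $CJ\lambda^2$ elements.

\emph{Step 3: counting.} If $t\notin T$ and $\mathcal E(t)\le1$, then \eqref{mixlow} and Markov's inequality give
\[
\Pr\big(\mathcal G\cap\{\|\vv_t\|_2>1-2p\}\big)\le C\,\frac JM\,M^{-\eps/2}.
\]
For the other positions outside $T$, \eqref{crude} bounds this probability by $2M^{-c}$. The expected number of offending positions on $\mathcal G$ is therefore at most $CJM^{-\eps/2}+CJ\lambda^2M^{-c}$. Markov's inequality, with a smaller $c$, completes the proof.
\end{proof}

The eight small batches reduce the error on $T$.

\begin{Lemma}\label{lem:cert}
W.h.p.\ there is $\vu$ with $\|\vu\|_2\le\lambda^{1/4}\|\mZ\|_F$ and $\LL^*(\vu)=\mS+\mY'+\mY''$, where
\[
\mY'_T=0,\qquad\|\mY'\|_{2,\infty}\le1-p,\qquad\|\mY''\|_F\le2\lambda^{-3}\sqrt J .
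\]
\end{Lemma}

\begin{proof}
Let $\mB_l=\sum_{n\in\Gamma_l}\vb_n\vb_n^H$. We have $1/\beta\ge J\lambda/D$, $J\to\infty$ and $K\le M^2$. By matrix Chernoff, w.h.p.\ $\mB_l\succeq(p/2)\mI$ for $l=1,\dots,8$.

Put $\mW_0=\mS-\mV^{(0)}_T$. Since $\E\|\mW_0\|_F^2\le J\sum_n\E|\xi_n|^2\le CJ/\lambda$, w.h.p.\ $\|\mW_0\|_F\le\lambda^{-1/3}\sqrt J$. For $l=1,\dots,8$ define
\[
u_n^{(l)}=\mathbf 1_{\{n\in\Gamma_l\}}\vb_n^H\mB_l^{-1}\FF\mW_{l-1}(\omega_n),\qquad
\mV^{(l)}=\LL^*(\vu^{(l)}),\qquad \mW_l=\mW_{l-1}-\mV_T^{(l)} .
\]
Condition on the partition and on the frequencies in earlier batches. Then $\E\mV^{(l)}=\mW_{l-1}$ and
\[
\E\|\vu^{(l)}\|_2^2\le\frac2p\|\mW_{l-1}\|_F^2,\qquad
\E\|\mW_l\|_F^2\le J\beta\,\E\|\vu^{(l)}\|_2^2\le\frac C\lambda\|\mW_{l-1}\|_F^2 .
\]
So w.h.p.\ every step contracts the residual by $\lambda^{-1/3}$, and $\|\mW_8\|_F\le\lambda^{-3}\sqrt J$.

A column of $\mV^{(l)}$ outside $T$ is a sum of conditionally independent centered vectors. Their norms are at most $C\beta\sqrt J\|\mW_{l-1}\|_F\le C\lambda^{-4/3}$, and their total second moment is at most $C\lambda^{-5/3}$. The column has norm above $p/8$ with probability at most $2\exp(-c\lambda^{4/3})$. Hence w.h.p.\ no such column does.

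Let $\vu=\sum_{l=0}^8\vu^{(l)}$. Let $\mY''$ consist of $-\mW_8$ on $T$ and of the offending columns of $\mV^{(0)}$ from Lemma \ref{lem:tail}. Those columns have total Frobenius norm at most $C_1\sqrt JM^{-c/2}$. The remainder $\mY'$ has the stated properties. Finally, $\E\|\vu^{(0)}\|_2^2=\|\mZ\|_F^2/q$ and $\|\mZ\|_F^2\ge\|\mS\|_F^2=J$, so Markov's inequality gives the bound on $\vu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
Work on the events of Lemmas \ref{lem:re} and \ref{lem:cert}. Let $\mH=\hat\mX-\mX_0$, so that $\|\LL(\mH)\|_2\le2\eta$. If $\|\mH_{T^c}\|_{2,1}\le\kappa\|\mH\|_F$, Lemma \ref{lem:re} gives $\|\mH\|_F\le4D\eta$. Otherwise, optimality of $\hat\mX$ gives
\begin{align*}
0&\ge\re\langle\mH,\mS\rangle+\|\mH_{T^c}\|_{2,1}\\
&\ge p\|\mH_{T^c}\|_{2,1}-2\lambda^{-3}\sqrt J\|\mH\|_F-2\eta\|\vu\|_2\\
&\ge(p\lambda^{-5/2}-2\lambda^{-3})\sqrt J\,\|\mH\|_F-2\eta\lambda^{1/4}\|\mZ\|_F .
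\end{align*}
In both cases the claimed bound holds for large $M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}(a)}

The operator $\LL_T^*\LL_T$ acts in dimension $KJ$ and has mean equal to the identity. It is a sum of independent positive semidefinite terms of norm at most $J\beta$. Suppose that $1/(J\beta)\ge(1+\eps)\log(KJ)$, and choose $x\in(0,1)$ with $(1+\eps)(1-x+x\log x)\ge1+\eps/2$. By matrix Chernoff, the least eigenvalue exceeds $x$ except with probability $(KJ)^{-\eps/2}$. This proves \eqref{A3}.

Take $\mZ=\mB\mS$. Then $\|\mZ\|_F=\sqrt J$, $s_n\le\beta\sqrt J$ and $\|\mR(\mZ)\|\le\sum_ns_n^2\le J\beta$. The maximum in \eqref{nstar} is at least $\lambda/2$, so the hypothesis gives $1/(J\beta)\ge L+\eps\lambda/2$. Thus \eqref{A1} holds, and \eqref{A2} holds with $\eps/2$ in place of $\eps$. Proposition \ref{prop:suff} applies. \qed

\subsection{Proof of Theorem \ref{thm:up}(b)}

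Take $\mZ=\mZ_\mP$ from Proposition \ref{prop:theta}, with $(1-\eps_1)(1+\eps)\ge1+\eps/2$. Since $L\ge\delta\lambda$, \eqref{sandwich} gives $\|\mR(\mZ)\|^{-1}\ge L+\eps\delta\lambda/2$. Since $\Theta\ge1$, we have $J\beta\le C/\lambda$. Together with \eqref{regular} and $\sum_ns_n^2\le K\|\mR(\mZ)\|$, this proves \eqref{A1}, and \eqref{A2} holds with $\eps\delta/2$ in place of $\eps$.

If $N\ge(1+\eps)\mu^2KJ\log(KJ)$, then \eqref{A3} was proved above. Suppose instead that $\Lambda(T)$ is bounded. For $\mH$ supported on $T$ with $\|\mH\|_F=1$, let $\psi(\mH)$ be the sum of the absolute values of the real and imaginary parts of the entries of $\LL(\mH)$. The numbers $\|\mH^H\vb_n\|_2$ are at most $\sqrt\beta$, and their squares sum to one. Hence
\[
\E\psi(\mH)\ge\frac1{\Lambda(T)}\sum_n\|\mH^H\vb_n\|_2\ge\frac{1}{\Lambda(T)\sqrt\beta}.
\]
Symmetrization and contraction give
\[
\E\sup_\mH|\psi(\mH)-\E\psi(\mH)|\le C\,\E\|\LL_T^*\bm\sigma\|_F\le C\sqrt{KJ}=o(\beta^{-1/2}).
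\]
Since $\psi(\mH)\le\sqrt{2N}\|\LL(\mH)\|_2$ and $N\beta=\mu^2K$ is bounded, \eqref{A3} follows. Apply Proposition \ref{prop:suff} with $\eta=0$. \qed

\section{Proof of Theorem \ref{thm:down}}\label{sec:down}

\subsection{Constructing Measures with Prescribed Fourier Coefficients}

The next lemma says that small Fourier coefficients at the sampled frequencies can be nearly prescribed, up to a total energy of $\log(M/J)$.

\begin{Lemma}\label{lem:riesz}
Suppose that $L\to\infty$ and $N=O(JL)$. Let $w_1,\dots,w_N:\ZM\to\CC$ be deterministic functions with
\[
\max_{n,\omega}|w_n(\omega)|\to0,\qquad\sum_n\E|w_n(\omega_n)|^2\le(1-\eps)L .
\]
Then there is a probability vector $\bm\nu$ on $\ZM$, depending on the frequencies, such that
\[
\sum_n|\FF\bm\nu(\omega_n)-w_n(\omega_n)|^2\to0\quad\text{in probability.}
\]
\end{Lemma}

\begin{proof}
Write $w_n$ for $w_n(\omega_n)$. We may assume $|w_n|\le1/4$. For $I\subset[N]=\{1,\dots,N\}$, put
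\[
x_n(t)=2\re\big(w_n\chi(\omega_nt)\big),\qquad\Pi_I(t)=\prod_{n\in I}(1+x_n(t)).
\]

\emph{Step 1: the height of the product.} Let $Q$ be the deterministic set of $t$ for which
\[
\sum_n\Big(|\E\,w_n\chi(\omega_nt)|+|\E\,w_n^2\chi(2\omega_nt)|\Big)\le1 .
\]
By \eqref{parseval}, the left side has $\ell_2$ norm in $t$ at most $C\sum_n(\E|w_n|^2)^{1/2}\le C\sqrt{NL}$. So $|Q^c|\le CNL=o(M)$.

Let $\alpha=\eps/4$. Taylor's formula gives, uniformly,
\[
(1+x_n)^{1+\alpha}\le1+(1+\alpha)x_n+\big(\tfrac12+o(1)\big)\alpha(1+\alpha)x_n^2 .
\]
Moreover $x_n^2=2|w_n|^2+2\re(w_n^2\chi(2\omega_nt))$. By independence, for all $t\in Q$ and all $I$,
\begin{equation}\label{height}
\E\,\Pi_I(t)\le C,\qquad\E\,\Pi_I(t)^{1+\alpha}\le Ce^{\alpha(1-2\alpha)L}.
\end{equation}

\emph{Step 2: saturation.} Let $\tau=e^{(1-\alpha)L}$, so that $N\tau/M\le CLe^{-\alpha L}$. Define
\[
\pi_I(t)=\frac{\Pi_I(t)}{\Pi_I(t)+\tau},\qquad g_I(t)=\frac{\tau}{M}\,\pi_I(t)\mathbf 1_Q(t),\qquad
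m_I=\sum_tg_I(t),\qquad\Delta_I=\sum_tg_I(t)\pi_I(t).
\]
We have $g_I\le\min\{\Pi_I,\tau\}/M$ and $\pi_I\le(\Pi_I/\tau)^\alpha$. So \eqref{height} gives
\begin{equation}\label{small}
\E\sum_tg_I(t)^2\le C\tau/M,\qquad\E\Delta_I\le Ce^{-\alpha^2L}.
\end{equation}

\emph{Step 3: adding one factor.} For $n\notin I$,
\[
g_{I\cup\{n\}}=g_I\,\frac{1+x_n}{1+\pi_Ix_n}=\sum_{a\ge0}g_{I,a}\,x_n^a ,
\]
where $g_{I,0}=g_I$ and $g_{I,a}=g_I(1-\pi_I)(-\pi_I)^{a-1}$ for $a\ge1$. These coefficients are independent of $\omega_n$ and bounded in modulus by $g_I$. For $l\in\{0,1\}$, the binomial theorem gives
\[
\sum_tg_{I\cup\{n\}}(t)\chi(-l\omega_nt)=\sum_{a\ge0}\sum_{i=0}^a\binom ai w_n^i\bar w_n^{\,a-i}\sum_tg_{I,a}(t)\,\chi\big((2i-a-l)\omega_nt\big).
\]
Consider first the terms with $2i-a=l$. Their inner sum is $m_I$ for $a=0$ and $m_I-\Delta_I$ for $a=1$, and it has modulus at most $\Delta_I$ for $a\ge2$. In every other term, \eqref{parseval} and \eqref{small} bound the second moment of the inner sum by $C(a+1)\tau/M$. When $l=0$, all these other terms contain a factor $w_n$ or $\bar w_n$.

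We sum over $a$ and $i$, using $|w_n|\le1/4$ and Minkowski's inequality. This yields a random variable $\rho_{I,n}\ge0$ with $\E\rho_{I,n}^2\le C\tau/M$ such that
\begin{align}
|m_{I\cup\{n\}}-m_I|&\le C|w_n|^2\Delta_I+|w_n|\rho_{I,n},\label{step0}\\
|\FF g_{I\cup\{n\}}(\omega_n)-w_nm_I|&\le C|w_n|\Delta_I+\rho_{I,n}.\label{step1}
\end{align}

\emph{Step 4: the measure.} We have $m_\emptyset=\frac{|Q|}{M}\frac{\tau}{1+\tau}\to1$. Add the factors in order and use \eqref{step0}. Since $w_n$ is independent of $\Delta_I$,
\[
\E|m_{[N]}-m_\emptyset|\le CLe^{-\alpha^2L}+C\sqrt{NL\tau/M}\to0 .
\]
Thus $m_{[N]}\to1$ in probability.

Now take $I_n=[N]\setminus\{n\}$. Since $\Pi_{I_n}\le2\Pi_{[N]}$, we have $\Delta_{I_n}\le4\Delta_{[N]}$. Combining \eqref{step0} and \eqref{step1} gives
\[
\sum_n|\FF g_{[N]}(\omega_n)-w_nm_{[N]}|^2\le C\Delta_{[N]}^2\sum_n|w_n|^2+C\sum_n\rho_{I_n,n}^2 .
\]
The first term is $O(Le^{-2\alpha^2L})$ in probability. The second has mean at most $CN\tau/M\to0$. Take $\bm\nu=g_{[N]}/m_{[N]}$.
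\end{proof}

\subsection{Proof of Theorem \ref{thm:down}(b)}

By \eqref{range}, $N=O(JL)$. Choose $\eps_1>0$ with $(1+\eps_1)^2(1-\eps_1)^{-2}(1-\eps)\le1-\eps/2$. Take $\mP$, $\mG$ and $\mZ=\mZ_\mP$ from Proposition \ref{prop:theta}, and let $\mP=\sum_kp_k\vf_k\vf_k^H$ be a spectral decomposition. Put
\[
\theta=\frac{1+\eps_1}{\Phi(\mP)},\qquad\mH_1=\theta\,\mG^{-1}\mS,\qquad w_{k,n}(\omega)=\theta\,(\vf_k^H\vb_n)\,\FF\vz_n(\omega).
\]
By \eqref{sandwich} and $\Theta\ge1$, we have $\theta\beta\le C/J$. Then \eqref{regular} and $\|\mG^{-1}\|\le\beta$ give
\begin{equation}\label{wsmall}
|w_{k,n}(\omega)|+\|\FF\mH_1(\omega)\|_2\le C\|\FF\mS(\omega)\|_2/J ,
\end{equation}
which tends to zero uniformly by \eqref{flat}. Also, by \eqref{sandwich},
\[
\sum_n\E|w_{k,n}(\omega_n)|^2=\theta^2\vf_k^H\mR(\mZ)\vf_k\le\frac{(1+\eps_1)^2}{(1-\eps_1)^2}\,\frac N{\Theta J}\le(1-\eps/2)L .
\]
Apply Lemma \ref{lem:riesz} for each of the boundedly many $k$. We obtain probability vectors $\bm\nu_k$ such that the errors
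\[
r_n=\sum_k|\FF\bm\nu_k(\omega_n)-w_{k,n}(\omega_n)|
\]
satisfy $\sum_nr_n^2\to0$ in probability.

Let $\mH_2=\sum_kp_k\vf_k\bm\nu_k^T$ and $\mH=\mH_1-\mH_2$. Then $\|\mH_2\|_{2,1}\le1$. The definition of $\vz_n$ gives the identity
\[
\vb_n^H\sum_kp_k\vf_kw_{k,n}(\omega)=\theta(\vb_n^H\mP\vb_n)\FF\vz_n(\omega)=\vb_n^H\FF\mH_1(\omega).
\]
Together with \eqref{wsmall}, this shows that
\begin{equation}\label{two}
|\vb_n^H\FF\mH(\omega_n)|\le\|\vb_n\|_2\,r_n,\qquad\|\FF\mH(\omega_n)\|_2\le r_n+C\|\FF\mS(\omega_n)\|_2/J .
\end{equation}

Suppose that $\mX_0$ solves the noiseless program. The optimality condition provides $\mY=\LL^*(\vu)$ with $\mY_T=\mS$ and $\|\mY\|_{2,\infty}\le1$. Since $\mH_1$ is supported on $T$,
\begin{equation}\label{gap}
\re\langle\mH,\mY\rangle\ge\theta\,\Phi(\mP)-1=\eps_1 .
\end{equation}
Put $\vv_\omega=\sum_{n:\,\omega_n=\omega}u_n\vb_n$. Then $\langle\mH,\mY\rangle=\sum_\omega\vv_\omega^H\FF\mH(\omega)$, and Parseval's identity gives $\sum_\omega\|\vv_\omega\|_2^2=\|\mY\|_F^2/M\le1$.

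Let $\mathcal R$ be the set of indices whose frequency is drawn more than once. For $n\notin\mathcal R$, the vector $\vv_{\omega_n}$ is a multiple of $\vb_n$, and we use the first bound in \eqref{two}. For $n\in\mathcal R$ we use the second. By Cauchy--Schwarz,
\[
|\langle\mH,\mY\rangle|^2\le2\sum_nr_n^2+\frac C{J^2}\sum_{n\in\mathcal R}\|\FF\mS(\omega_n)\|_2^2 .
\]
The right side does not depend on $\vu$. Given $\omega_n$, the event $n\in\mathcal R$ has probability at most $N/M$, and $\E\|\FF\mS(\omega_n)\|_2^2=J$. So the last term has mean at most $CN^2/(JM)\le CL^2e^{-L}$. Hence w.h.p.\ the right side is less than $\eps_1^2$, contradicting \eqref{gap}. \qed

\subsection{Proof of Theorem \ref{thm:down}(a)}

The hypothesis reads $N_0\le(1-\eps)J\max\{\log(KJ),L\}$.

Suppose first that $KJ^2\le M$. Then the maximum is $L$, and $L\to\infty$. Let $\vx$ consist of the first $J$ Rudin--Shapiro signs followed by zeros. It satisfies $\max_\omega|\FF\vx(\omega)|\le5\sqrt J$ \cite{rudin}. Let $\mX_0$ have first row $\vx^T$ and all other rows zero. If $\mX_0$ is a solution, then $\vx$ solves the scalar problem given by the $N_0$ samples of the first block. That problem has $K=\mu=\Theta=1$, and part (b) shows that w.h.p.\ $\vx$ does not solve it.

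Otherwise $J$ divides $M$ and $N_0\le(1-\eps)J\log(KJ)$. Let $T$ be the subgroup of order $J$. Choose $\vx$ supported on $T$, with entries of modulus one there, such that $\FF\vx$ has no zero; almost every choice of phases will do. Let all $K$ rows of $\mX_0$ equal $\vx^T$.

Call a pair $(k,r)$ \emph{empty} if no frequency in block $k$ is congruent to $r$ modulo $J$. For large $J$, each of the $KJ$ pairs is empty with probability $(1-1/J)^{N_0}\ge(KJ)^{-1+\eps/2}$. These events have nonpositive pairwise covariances. By Chebyshev's inequality, w.h.p.\ some pair $(k,r)$ is empty.

Let $\mH$ have $k$-th row $(\chi(rt)\mathbf 1_T(t))_t$ and all other rows zero. The transform of that row vanishes unless $\omega\equiv r\pmod J$, so $\LL(\mH)=0$. Moreover $\langle\mH,\mS\rangle=K^{-1/2}\,\overline{\FF\vx(r)}\ne0$. Since $\mH$ is supported on $T$, adding a suitable small complex multiple of $\mH$ to $\mX_0$ strictly decreases the $\ell_{2,1}$ norm. \qed

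\subsection{Proof of the Corollaries}

Corollary \ref{cor:crt} with replacement is the case $K=\mu=1$ of Theorems \ref{thm:up}(a) and \ref{thm:down}(a). For sampling without replacement, note that recovery is monotone in the set of frequencies, so we may assume $N=o(M)$. In a sequence of independent draws, the first $N$ distinct values form a uniform $N$-subset. This subset contains the first $N$ draws, and w.h.p.\ it is contained in the first $\lceil(1+\eps/2)N\rceil$ draws. Both statements follow.

In Corollary \ref{cor:pt}, the matrix $\mS\mS^H$ is deterministic, and so is $\Theta$. Vector Bernstein and a union bound give $\max_\omega\|\FF\mS(\omega)\|_2\le C\sqrt{J\log M}=o(J)$ w.h.p. Theorem \ref{thm:down}(b) then proves the failure statement.

For success we use Bourgain's theorem \cite{bourgain}; see also \cite{talagrand}. Fix $s>2$ and retain each element of $\ZM$ independently with probability $M^{2/s-1}$. The theorem says that the best constant $A$ in
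\[
(\E_\omega|\FF\vx(\omega)|^s)^{1/s}\le A\|\vx\|_2,\qquad\vx\text{ supported on the retained set},
\]
has expectation bounded in terms of $s$ only. Take $2/s=1-\delta/2$. A uniform $J$-subset $T$ can be coupled to lie in the retained set w.h.p., and H\"older's inequality then bounds $\Lambda(T)$ by a fixed power of $A$. So $\Lambda(T)$ is bounded in probability. Apply Theorem \ref{thm:up}(b) on the event $\Lambda(T)\le C$, and then let $C\to\infty$. \qed

\section{The Threshold for Concrete Subspaces}\label{sec:ex}

We evaluate $\Theta$ in three cases. The conclusions about sample counts refer to the regime of Corollary \ref{cor:pt}.

\subsection{Flat Total Power}

With unit vectors $\vh_j$, the quantity $\|\mS^H\vb_n\|_2^2=\sum_{j\in T}|(\mB\vh_j)_n|^2$ is the total power of the waveforms at sample $n$. By \eqref{range}, $\Theta$ is at most the peak-to-average ratio of this power. If the power is flat, then $\Theta=1$, and the threshold is the same as without modulation.

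The experiments of \cite{xwt} take $\mB$ to be the first $K$ columns of the unitary Fourier matrix and draw Gaussian $\vh_j$. For fixed $K$ this gives $\mS\mS^H/J\to\mI/K$, and hence $\Theta\to1$. The $KJ$ unknown coefficients are then of lower order than $J\log(M/J)$. At the size used in those experiments, $M=200$, they are not negligible, so our asymptotic formula is not a numerical prediction for those plots.

\subsection{A Waveform Confined to One Block}

Let $\mB$ be a block subspace, and let every waveform be a multiple of its first column. Every feasible $\mZ$ satisfies
\[
\sqrt J\le\sum_n|B_{n1}|\,\|\vz_n\|_2\le\sqrt{N_0\|\mR(\mZ)\|}.
\]
Thus $\Theta=N/N_0=\mu^2K$, the upper end of \eqref{range}.

\subsection{A Pulse in the Low-Pass Subspace}

Let $\mB$ again consist of the first $K$ Fourier columns, so that $\mu=1$. Let $m=\lceil K/2\rceil$, and let $\vf\in\CC^K$ have its first $m$ entries equal to $m^{-1/2}$ and the rest zero. Let every nonzero column of $\mX_0$ be a multiple of $\vh=\vf*\vf/\|\vf*\vf\|_2$, which gives a Fej\'er pulse. Then $\vb_n^H\vh=\sqrt N(\vb_n^H\vf)^2/\|\vf*\vf\|_2$. For feasible $\mZ$,
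\[
\sqrt J=\|\vh^H\mS\|_2\le\frac{\sqrt N}{\|\vf*\vf\|_2}\sum_n|\vb_n^H\vf|^2\|\vz_n\|_2\le\frac{\sqrt{N\,\vf^H\mR(\mZ)\vf}}{\|\vf*\vf\|_2}.
\]
Hence $\Theta\ge\|\vf*\vf\|_2^2=(2m^2+1)/(3m)\ge K/3$. Within this one subspace, the threshold therefore varies by a factor of order $K$ with the waveforms.

\section{Conclusion}\label{sec:end}

Under \eqref{standing}, $(1+\eps)\mu^2KJ\max\{\log(KJ),\log(M/J)\}$ random Fourier samples suffice for blind demodulation of any fixed signal. The constant is optimal for block subspaces when $J$ divides $M$ or $KJ^2\le M$. In the regime of Corollary \ref{cor:pt}, the subspace and the waveforms enter the phase transition only through $\Theta$.

Some cases remain open. If $KJ^2>M$ and $J$ does not divide $M$, for example if $M$ is prime, we do not know whether the term $\log(KJ)$ is necessary. We have not found the transition for a given subspace of growing dimension, or for individual signals that violate \eqref{flat}. Our failure probabilities are only shown to tend to zero, whereas those of \cite{crt,xwt} are polynomially small. We have also not optimized the factor $\log^3M$ in the noise bound.

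\end{document}
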